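\documentclass[conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{\LARGE \bf A Capacity Theorem for Conformal Koopman Certificates:\\ Generic Contracting Plants with Finite Command Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when the conformal error certificate of a lifted linear Koopman model can be made arbitrarily tight. The setting is a contracting, invertible $C^1$ plant driven by finitely many commands from a finite-state source. For almost every such plant and every source, the answer is given by comparing the entropy rate $h$ of the commands with the rate $\chi$ at which the plant contracts volume. If $h<\chi$, a smooth encoder of the current state and a stable, controllable latent system of dimension $O(\log(1/\varepsilon))$ certify any radius $\varepsilon$. If $h>\chi$, the radius over long horizons has a positive floor at every confidence level, whatever the latent dimension, state encoder and Lipschitz decoder. Reaching radius $\varepsilon$ then takes $\Theta(\log(1/\varepsilon))$ past samples. Below capacity, one model serves all sources with a given entropy margin, which yields a closed-loop guarantee without an exchangeability assumption. The critical case $h=\chi$ is left open.
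\end{abstract}

\section{Introduction}
Koopman-based control encodes the state of a nonlinear plant into a latent vector whose evolution is nearly linear, and then designs a controller for the linear model \cite{korda}. Hirano and Tsukamoto \cite{hirano} attach a statistical certificate to this procedure. They calibrate latent residuals and the encoder--decoder mismatch by conformal prediction \cite{vovk}, and combine the two quantiles with the decoder's Lipschitz constant to obtain an error radius. On a flapping-wing drone with an inner PID loop, an encoder of the current state suffices for circular references. They identify tighter bounds and more diverse trajectories as the next goals.

It is not clear that these goals are compatible. Exact linear embeddings of controlled systems exist only under severe structural restrictions \cite{shang,heeg,deka}. A conformal certificate asks for much less, since the model may fail on rare transitions and the encoder may be arbitrarily large and irregular. Can a better encoder always shrink the radius?

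We show that a plant has a capacity for command diversity. Consider contracting, invertible $C^1$ plants with a finite command set and a finite-state command source. Let $R^\star(\ell)$ be the best long-horizon radius, at a fixed confidence, over all models whose encoder sees the current state and $\ell$ past samples. For almost every plant,
\[
\begin{aligned}
h<\chi&\ \Longrightarrow\ R^\star(0)=0,\\
h>\chi&\ \Longrightarrow\ c\,b^{\ell}\le R^\star(\ell)\le C\lambda^{\ell},
\end{aligned}
\]
where $h$ is the command entropy rate, $\chi$ is the volume contraction rate, $c>0$, and $b,\lambda\in(0,1)$. In this setting, the paper makes four contributions.
\begin{enumerate}
\item Above capacity, we prove a lower bound for all latent dimensions, all measurable encoders and all positive confidence levels (Theorem~\ref{thm:lower}).
\item Below capacity, we construct models that have a contracting and controllable latent system, a full-rank encoder Jacobian and a uniformly Lipschitz decoder (Theorem~\ref{thm:upper}).
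\item We determine the order of the encoder memory needed on either side of the threshold (Theorem~\ref{thm:capacity}).
\item For references of sufficiently low entropy, we obtain a closed-loop guarantee that is uniform over feedback laws with values in the command set (Corollary~\ref{cor:loop}).
\end{enumerate}

\subsubsection*{Related Work}
Shang et al.\ \cite{shang} characterize exact Koopman linear embeddings with linear state recovery. Heeg and Worthmann \cite{heeg} and Deka \cite{deka} give continuous-time obstructions, and Bartzioka and Khosravi \cite{bartzioka} show that an exact lift of dimension larger than the state dimension is not controllable. These results rest on identities that hold on open sets. Theorem~\ref{thm:upper} shows that such obstructions need not survive the passage to quantiles. The link between contraction and Koopman stability is developed in \cite{yi}. Conformal Koopman bounds \cite{hirano,liang,nath} evaluate a given model, and they can lose coverage when the policy changes \cite{kushwaha}. We study the best bound over all models.

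The shift-register model used below follows Boyd and Chua \cite{boyd}. Recovery of finite-valued inputs was connected to iterated function systems by Dubbini, Piccoli and Bicchi \cite{dubbini}. In that theory, $h=\chi$ is the familiar point at which the Lyapunov dimension equals the state dimension \cite{jps,fengsimon}. We use its transversality method \cite{ps}, with smooth perturbations in the spirit of Tsujii \cite{tsujii}. For nonlinear maps, Feng and Simon \cite{fengsimon} verify transversality under triangular or conformal structure and a bound on the contraction ratios; we prove the estimate we need without these restrictions. The entropy count in Lemma~\ref{lem:guess} is a version of Ruelle's argument \cite{ruelle}; see also \cite{fenghu}. Mixing over sources is standard in universal coding \cite{davisson}.

Loss of information about past commands does not by itself prevent an accurate model. An affine plant loses information in the same way and has an exact model. The lower bound comes from a substitution argument that sets the additivity of the latent system against the nonlinearity of the plant. To our knowledge, this argument and the resulting threshold for Koopman certificates are new.

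\section{PRELIMINARIES AND PROBLEM FORMULATION}
Let $X\subset\R^n$ be the closure of a bounded connected open set with smooth boundary, and let $U\subset\R^m$ be finite with $|U|\ge2$. We study
\begin{equation}
x_{t+1}=f(x_t,u_t),\qquad x_t\in X,\quad u_t\in U.
\end{equation}
Any inner control loop is part of $f$. Write $f_a=f(\cdot,a)$, and $f_w=f_{w_k}\circ\cdots\circ f_{w_1}$ for a word $w=w_1\cdots w_k$ of length $|w|=k$. Norms are Euclidean and logarithms are natural. The positive constants $c,C,C'$ may change from line to line.

\subsection{Plants and Command Sources}
\begin{definition}[Plant]\label{def:plant}
The map $f$ is a \emph{plant} if each $f_a$ is an injective $C^1$ map from $X$ into $\inte X$ with invertible Jacobian, and $\sup_X\|Df_w\|\le C\lambda^{|w|}$ for some $\lambda\in(0,1)$ and all words $w$.
\end{definition}

The last condition holds if the system contracts in a Riemannian metric common to all commands. It is equivalent to $\sup_X\|Df_w\|<1$ for all words of some fixed length. Hence plants form an open subset of the separable Banach space $C^1(X,\R^n)^U$, and $C,\lambda$ can be chosen locally uniformly. Compactness and the regularity of $X$ give $b\in(0,1)$ and $C_0$ such that
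\begin{equation}\label{eq:bilip}
b^{|w|}\le\frac{\|f_w(x)-f_w(y)\|}{\|x-y\|}\le C_0\lambda^{|w|},\qquad x\ne y.
\end{equation}
Fix $o\in X$. A \emph{history} $\bu=(\dots,u_{-2},u_{-1})$ determines the state $\pi(\bu)=\lim_k f_{u_{-k}\cdots u_{-1}}(o)$. This state lies in the compact set $X_1=\bigcup_a f_a(X)\subset\inte X$. We work in steady state, so $x_t=\pi(\bu_t)$ with $\bu_t=(\dots,u_{t-2},u_{t-1})$.

\begin{definition}[Source]
A \emph{source} is a process $(u_t)_{t\in\mathbb Z}$ in which $u_t$ is a fixed function of $\sigma_t$, where $(\sigma_t)$ is a stationary irreducible Markov chain on a finite set $\Sigma$.
\end{definition}

This includes periodic commands, random commands held for several steps, and random concatenations of motion primitives. Let $W_k=u_{-k}\cdots u_{-1}$ and $\mu(w)=\Pr[W_{|w|}=w]$. With $H$ denoting Shannon entropy, define
\begin{equation}
h=\lim_{k\to\infty}\frac{H(W_k)}{k},\qquad
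\chi=-\E\log|\det Df_{u_0}(x_0)|.
\end{equation}
Let $J(w)$ and $\underline J(w)$ be the maximum and minimum of $|\det Df_w|$ on $X$. By \eqref{eq:bilip} and uniform continuity of $\log|\det Df_a|$, we have $\log(J(w)/\underline J(w))=o(|w|)$ uniformly in $w$. Therefore
\begin{equation}\label{eq:jac}
\lim_k\tfrac1k\E\log J(W_k)=\lim_k\tfrac1k\E\log\underline J(W_k)=-\chi.
\end{equation}

Let $\mathcal P_\kappa$ be the space of tuples $p=(p(\cdot,a))_{a\in U}$ of polynomial maps $\R^n\to\R^n$ of degree at most $\kappa$.

\begin{definition}[Almost Every Plant]
A Borel set $\mathcal N$ of plants is \emph{negligible} if, for some $\kappa$, the set $\{p\in\mathcal P_\kappa:\bar f+p\in\mathcal N\}$ is Lebesgue-null for every $\bar f\in C^1(X,\R^n)^U$. A property holds for \emph{almost every plant} if it holds outside a countable union of negligible sets.
\end{definition}

This is a form of prevalence \cite{hsy}. By Fubini's theorem, any plant acquires such a property with probability one when we add a sufficiently small convergent power series whose coefficients are independent and have densities.

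\subsection{Koopman Models and Conformal Certificates}
\begin{definition}[Koopman Model]
A \emph{model of memory} $\ell\ge0$ consists of matrices $A\in\R^{N\times N}$ and $B\in\R^{N\times m}$, an $L$-Lipschitz decoder $\psi:\R^N\to\R^n$, and a Borel encoder
\[
z_t=g(x_{t-\ell},\dots,x_t,u_{t-\ell},\dots,u_{t-1})\in\R^N.
\]
Its forward and round-trip scores at time $t$ are
\[
s_{\rm fwd}=\|z_{t+1}-Az_t-Bu_t\|,\qquad s_{\rm rt}=\|x_t-\psi(z_t)\|.
\]
The model is \emph{memoryless} if $\ell=0$.
\end{definition}

For either score $s$, let $q(\delta)$ be the least $q$ with $\Pr[s>q]\le\delta$. Take any $0<\delta''<\delta<\delta'<1$. As the number of independent calibration records grows, the split conformal quantile at level $\delta$ lies in $[q(\delta'),q(\delta'')]$ with probability tending to one. We therefore work with population quantiles.

\begin{definition}[Certified Radius]
For a horizon $T\ge1$ and a failure probability $\alpha\in(0,1)$, set
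\begin{equation}\label{eq:radius}
R_{T,\alpha}=q_{\rm rt}\big(\tfrac\alpha2\big)+L\,q_{\rm fwd}\big(\tfrac{\alpha}{2T}\big)\sum_{i=0}^{T-1}\|A^i\|.
\end{equation}
Let $R^\star_{T,\alpha}(\ell)$ be its infimum over all models of memory $\ell$, with no restriction on $N$ or $L$.
\end{definition}

To see what this radius certifies, put
\begin{align}
\hat z&=A^Tz_{-T}+\textstyle\sum_{i=1}^TA^{i-1}Bu_{-i},\label{eq:zhat}\\
S_T&=\|x_0-\psi(z_0)\|+L\|z_0-\hat z\|,
\end{align}
where $A^T$ is the $T$th power of $A$. Then $\|x_0-\psi(\hat z)\|\le S_T$, and a union bound gives
\begin{equation}\label{eq:cover}
\Pr[S_T\le R_{T,\alpha}]\ge1-\alpha.
\end{equation}
If $A^\top MA\preceq\gamma^2M$ with $\gamma\in(0,1)$ and $0\prec\underline mI\preceq M\preceq\overline mI$, the sum in \eqref{eq:radius} is at most $\sqrt{\overline m/\underline m}/(1-\gamma)$. This is the form of the factor in \cite{hirano}.

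The tracking score of \cite{hirano} is the norm of a difference of two residuals, one along the plant trajectory and one along the reference. Upper bounds on both residuals bound this difference. The difference can also vanish by cancellation, however inaccurate the model is. Our lower bounds concern the residual itself.

\section{MAIN CONTRIBUTIONS}
We first isolate a generic property of plants that drives both halves of the result. We then prove the lower bound, construct the encoders, and combine the two into the capacity theorem.

\subsection{A Generic Property of Nonlinear Plants}
View each pair $(x,a)\in X\times U$ as an edge from $x$ to $f_a(x)$.

\begin{definition}[Sparse Plant]
A plant is \emph{sparse} if every finite set $Y\subset X$ carries at most $|Y|$ edges with both endpoints in $Y$.
\end{definition}

\begin{lemma}\label{lem:sparse}
Almost every plant is sparse.
\end{lemma}
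\begin{proof}
A violation consists of distinct points $y_1,\dots,y_k$ satisfying $k+1$ equations $f(y_i,a)=y_{j(i,a)}$, indexed by distinct pairs $(i,a)$. There are countably many such patterns, and the plants realizing one of them form an $F_\sigma$ set.

Fix a pattern and $\bar f$, extended to a $C^1$ map on $\R^n$. By Lagrange interpolation, $p\in\mathcal P_k$ can take arbitrary values at the $k+1$ pairs $(y_i,a)$. The solutions $(p,y_1,\dots,y_k)$ of the equations for $\bar f+p$ thus form a $C^1$ manifold of dimension $\dim\mathcal P_k+nk-n(k+1)$. This is less than $\dim\mathcal P_k$, so the projection to $\mathcal P_k$ is null.
\end{proof}

\begin{lemma}[Three Substitutions]\label{lem:three}
Let $f$ be sparse. Let $w\ne w'$ be words of equal length, and let $v_1,v_2,v_3$ be distinct words of equal length. Then no $\xi,\xi'\in X$ satisfy
\[
f_{v_iw}(\xi)=f_{v_iw'}(\xi'),\qquad i=1,2,3.
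\]
\end{lemma}
\begin{proof}
Suppose they do. By injectivity we may cancel common final letters, so that $w$ and $w'$ end differently. For each $i$, walk forward from $\xi$ along $v_iw$, and then backward along $v_iw'$ to $\xi'$. These three walks are distinct and have the same length. None immediately undoes a step, because the two edges at its turning point carry different letters.

Their union is a connected graph with no more edges than vertices. Ignoring orientation, it is a tree or a single cycle with trees attached. A non-backtracking walk from $\xi$ to $\xi'$ that uses no cycle edge is unique, and is shorter than all the others. Any other such walk goes to the cycle, follows it in one direction, and leaves it. It is determined by its direction and length. So there are at most two such walks of a given length, a contradiction.
\end{proof}

\subsection{Lower Bounds Above Capacity}
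Define
\[
\omega_k=\E\max_{w\in U^k}\Pr[W_k=w\mid x_0].
\]
This is the best probability of guessing the last $k$ commands from the state.

\begin{lemma}\label{lem:guess}
For any plant and source with $h>\chi$, we have $\omega_k\to0$.
\end{lemma}
\begin{proof}
Let $[x]$ be the half-open dyadic cube of side $\tau$ containing $x$, with $\tau$ so small that all cubes meeting $X_1$ lie in $X$. Fix $W_k=w$ and $[x_0]$. The possible cubes $[x_{-k}]$ have disjoint images under $f_w$. These images lie in one ball of radius $(1+C_0)\sqrt n\,\tau$, and each has volume at least $\tau^n\underline J(w)$. Hence there are at most $C/\underline J(w)$ of them.

Expand $H([x_{-k}],W_k,[x_0])$ in two orders and use \eqref{eq:jac}:
\begin{multline*}
H([x_{-k}])+H(W_k\mid[x_{-k}])\\
\le H([x_0])+H(W_k\mid[x_0])+k\chi+o(k),
\end{multline*}
uniformly in $\tau$. The first terms on the two sides are equal by stationarity. Also $H(W_k\mid[x_{-k}])\ge H(W_k\mid\bu_{-k})=kh$. Letting $\tau\to0$ gives
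\begin{equation}\label{eq:loss}
H(W_k\mid x_0)\ge k(h-\chi)-o(k).
\end{equation}

By compactness of the space of histories, $\omega_k$ decreases to the expected mass of the largest atom of the law of $\bu_0$ given $x_0$. Suppose this limit is positive. Then, for some integer $M$, the histories that have mass at least $1/M$ given their own state form a set $Y$ of positive probability. The map $\pi$ is at most $M$-to-one on $Y$.

Let $\mathcal A_r$ be the event that $\bu_{-i}\in Y$ for some $0\le i\le r$. Ergodicity gives $\Pr[\mathcal A_r]\to1$. By injectivity, $x_0$ and $W_i$ determine $x_{-i}$. So on $\mathcal A_r$, the state $x_0$ leaves at most $M(r+1)|U|^r$ possibilities for $\bu_0$. Consequently,
\[
\limsup_k\tfrac1kH(W_k\mid x_0)\le(1-\Pr[\mathcal A_r])\log|U|.
\]
For large $r$ this contradicts \eqref{eq:loss}.
\end{proof}

\begin{theorem}[Lower Bound for All Models]\label{thm:lower}
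Let $f$ be a sparse plant, let the source satisfy $h>\chi$, and let $\alpha\in(0,1)$. There are $T_0$ and $c>0$, depending only on these data, with the following property. For every model of memory $\ell$ and every $T\ge T_0+\ell$,
\[
\Pr[S_T\le\varepsilon]\ge1-\alpha\quad\Longrightarrow\quad\varepsilon\ge c\,b^\ell.
\]
In particular, $R_{T,\alpha}\ge c\,b^\ell$.
\end{theorem}
\begin{proof}
Put $\beta=1-\alpha$. By Lemma~\ref{lem:guess}, choose $r\ge2$ and then $j\ge1$ such that
\begin{equation}\label{eq:rj}
2|\Sigma|^2\omega_r\le\beta/2,\qquad |U|^{3r}|\Sigma|\,\omega_j<\beta/2.
\end{equation}
Set $T_0=j+r$ and
\[
\Delta=\min\max_{i=1,2,3}\|f_{v_iw}(\xi)-f_{v_iw'}(\xi')\|.
\]
The minimum is over $\xi,\xi'\in X$, distinct $w,w'\in U^j$, and distinct $v_1,v_2,v_3\in U^r$. Lemma~\ref{lem:three} and compactness give $\Delta>0$.

Now take any model with $\Pr[S_T\le\varepsilon]\ge\beta$. By stationarity, we may evaluate $S_T$ and $\hat z$ with terminal time $\ell$ in place of $0$. Both are Borel functions defined on all command sequences $(u_t)_{t<\ell}$. Let $E$ be the set of sequences with $S_T\le\varepsilon$. Call the times $-j-r,\dots,-j-1$ the \emph{window}.

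\emph{Step 1: many sequences admit three substitutions.}
Call a sequence in $E$ \emph{flexible} if at least three words of $U^r$, including its own, keep it in $E$ when placed in the window. For any other sequence in $E$, the window word belongs to a list of at most two words determined by the commands outside the window.

Given all hidden states outside the window, the law of the window word depends only on $\sigma_{-j-r-1}$ and $\sigma_{-j}$. Summing over their values, the probability of falling in such a list is at most
\[
2|\Sigma|^2\max_{v\in U^r}\mu(v)\le2|\Sigma|^2\omega_r.
\]
So flexible sequences have probability at least $\beta/2$. Label each one by a triple $(v_1,v_2,v_3)$ of distinct words that keep it in $E$, with $v_1$ its own window word. There are at most $|U|^{3r}$ labels.

\emph{Step 2: two of them share a label and an encoding.}
Let $V=u_0\cdots u_{\ell-1}$. Given $\sigma_0$, this word is independent of the past. Hence
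\begin{multline*}
\E\max_w\Pr[W_j=w\mid x_0,V]\\
\le\E\max_w\Pr[W_j=w\mid x_0,\sigma_0]\le|\Sigma|\,\omega_j.
\end{multline*}
By \eqref{eq:rj}, for some value of $(x_0,V)$ the flexible sequences have more conditional mass than any $|U|^{3r}$ values of $W_j$ together. They therefore realize more than $|U|^{3r}$ values of $W_j$.

Thus two flexible sequences have the same $(x_0,V)$, the same label $(v_1,v_2,v_3)$, and different values $w,w'$ of $W_j$. Since $(x_0,V)$ determines every argument of the encoder at time $\ell$, they have the same $z_\ell$. Both lie in $E$, so their predictions satisfy
\begin{equation}\label{eq:close}
L\|\hat z-\hat z'\|\le2\varepsilon.
\end{equation}

\emph{Step 3: substitute in both sequences.}
Replace $v_1$ by $v_i$ in both. The initial latent state $z_{\ell-T}$ of each is unchanged, because $\ell-T\le-j-r$. By \eqref{eq:zhat}, the two predictions change by the same vector, so \eqref{eq:close} still holds.

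Both new sequences lie in $E$, so each terminal state is within $\varepsilon$ of its decoded prediction. The two terminal states are therefore within $4\varepsilon$ of each other. Let $\xi,\xi'$ be the two states at time $-j-r$, which do not depend on $i$. Cancelling the common word $V$ by \eqref{eq:bilip} gives
\[
b^\ell\|f_{v_iw}(\xi)-f_{v_iw'}(\xi')\|\le4\varepsilon,\qquad i=1,2,3.
\]
Hence $\varepsilon\ge b^\ell\Delta/4$. The last assertion follows from \eqref{eq:cover}.
\end{proof}

The theorem bounds $S_T$ itself, so replacing the union bound by a sharper calibration cannot remove the floor. The proof is unchanged if the latent space is any normed space, or if $Bu$ is replaced by an arbitrary function of $u$. It also gives a statement with no horizon.

\begin{corollary}[One-Step Quantiles]
Let $f$ be sparse and $h>\chi$. There is $\delta_0>0$ such that, for every $\bar a\ge1$ and $0<\delta\le\delta_0$,
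\[
\inf\big(q_{\rm rt}(\delta)+Lq_{\rm fwd}(\delta)\big)>0,
\]
where the infimum is over all memoryless models with $\|A\|\le\bar a$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $\alpha=1/2$ and $T=T_0$, and let $\delta_0=1/(4T_0)$. By \eqref{eq:radius}, the infimum is at least $c/\sum_{i<T_0}\bar a^i$.
\end{proof}

\subsection{State Separation Below Capacity}
We now show that, below capacity, typical histories with different last commands lead to separated states. The sets $f_a(X)$ may overlap, and $\lambda$ may be close to one. The next lemma bounds how often a perturbation produces a collision. It uses only determinants, so the shapes of the sets $f_w(X)$ play no role. We write $J_F$ for the quantity $J$ of a plant $F$.

\begin{lemma}\label{lem:volume}
For each sparse plant $f$, there are an open ball $\mathcal O$ of plants around $f$ and integers $\kappa,k_1$ with the following property. For each $\bar f$ there is $C$ such that, for all $\theta>0$ and all words $v,w$ of lengths at least $k_1$ with different last letters, the set of $p\in\mathcal P_\kappa$ for which $F=\bar f+p$ satisfies
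\begin{equation}\label{eq:hit}
F\in\mathcal O,\qquad F_v(o)\in F_w(\inte X),\qquad J_F(w)\le\theta
\end{equation}
has Lebesgue measure at most $C\theta$.
\end{lemma}
\begin{proof}
\emph{Step 1: collisions of $f$ are transversal.}
Suppose $\pi(\bu)=\pi(\bu')=x_0$ and $u_{-1}\ne u'_{-1}$. Put
\[
e_i=(x_{-i},u_{-i}),\qquad D_i=Df_{u_{-i+1}\cdots u_{-1}}(x_{-i+1}),
\]
with $D_1=I$, and define $e_i',D_i'$ likewise. The first variation of $\pi(\bu)-\pi(\bu')$ in the direction $p$ is
\begin{equation}\label{eq:variation}
\Lambda p=\sum_{i\ge1}\big(D_i\,p(e_i)-D_i'\,p(e_i')\big).
\end{equation}
The coefficients decay geometrically.

The distinct edges $e_1,e_1'$ both end at $x_0$. Suppose both lie on closed directed walks. In the union of these walks, every vertex has an incoming edge and $x_0$ has two, contrary to sparsity. So we may assume that $e_1$ lies on no closed directed walk. It then occurs exactly once in $(e_i)$ and at most once in $(e_i')$.

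If $e_i'=e_1$, then $i\ge2$ and $x'_{-i+1}=x_0$. In that case $D_i'$ is the Jacobian of a nonempty composition at a fixed point, so its powers tend to zero. The total coefficient of $p(e_1)$ in \eqref{eq:variation} is thus $I$ or $I-D_i'$, and it is invertible in both cases.

Bump functions shrinking to $e_1$, together with dominated convergence, show that $\Lambda$ maps continuous functions onto $\R^n$. By density, it also maps polynomials onto $\R^n$.

\emph{Step 2: uniformity.}
We claim that there are $\mathcal O,\kappa,k_1$ and $c_1>0$ as follows. Let $F\in\mathcal O$, let $v,w$ be as in the statement, and let $F_v(o)=F_w(y)$. Then the derivative of $F_v(o)-F_w(y)$ with respect to $F$ along $\mathcal P_\kappa$, in the monomial basis, has an $n\times n$ minor of modulus at least $c_1$.

Otherwise, for each large $i$, take a counterexample with radius and $c_1$ equal to $1/i$, and with $\kappa=k_1=i$. Along a subsequence, the two words converge from their right ends to histories with different last letters. By uniform contraction, the intermediate states at each fixed lag converge to those of $f$, and the limiting histories have the same state. The derivatives are finite sums of the form \eqref{eq:variation}, and they converge to $\Lambda$ on each polynomial. All minors of $\Lambda$ then vanish, contradicting Step 1. We also take $\mathcal O$ small enough that the contraction constants are uniform on it.

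\emph{Step 3: volume.}
Fix $\bar f$. The set $\Omega=\{p\in\mathcal P_\kappa:\bar f+p\in\mathcal O\}$ is bounded and convex. On it, let $\Phi(p,y)=F_v(o)-F_w(y)$. The sums for $\partial_p\Phi$ have uniformly geometric tails, the intermediate states are uniformly Lipschitz in $p$, and $D\bar f$ is uniformly continuous. So $\partial_p\Phi$ is bounded and uniformly equicontinuous in $p$, over all $v,w,y$.

On the open set where $F_v(o)\in F_w(\inte X)$, the equation $\Phi=0$ defines a $C^1$ map $y=Y(p)$, and
\begin{equation}\label{eq:implicit}
DF_w(Y)\,DY=\partial_p\Phi.
\end{equation}
Cover the set \eqref{eq:hit} by finitely many pieces, according to which minor is at least $c_1$ in modulus. On one piece, write $p=(t,t')$, where $t\in\R^n$ contains the coordinates of that minor. By \eqref{eq:implicit}, $|\det\partial_tY|\ge c_1/\theta$ there.

Fix $t'$ and $y$. At a solution of $\Phi=0$ in this piece, the smallest singular value of $\partial_t\Phi$ is bounded below. By equicontinuity and convexity of $\Omega$, such solutions $t$ are uniformly separated. Their number is therefore at most a constant $M$ independent of $v,w,y,t',\theta$. The area formula \cite{federer} shows that the $t'$-section of the piece has measure at most $M\operatorname{vol}(X)\,\theta/c_1$. Integrating over the bounded range of $t'$ completes the proof.
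\end{proof}

\begin{proposition}\label{prop:sep}
For almost every plant and every $\eta>0$, there are $\rho>0$, $k_0$, and Borel sets of histories $G_k$, $k\ge k_0$, with the following properties.
\begin{enumerate}
\item If $\bu,\bu'\in G_k$ and $u_{-1}\ne u'_{-1}$, then $\|\pi(\bu)-\pi(\bu')\|\ge\rho b^k$.
\item For every source with $h+\eta<\chi$, there are $c,C'>0$ such that $\Pr[\bu_0\notin G_k]\le C'e^{-ck}$.
\end{enumerate}
\end{proposition}
\begin{proof}
It suffices to treat rational $\eta$. Enumerate the word laws $\mu_1,\mu_2,\dots$ of all sources with positive rational transition probabilities. Then $Q=\sum_i2^{-i}\mu_i$ is a probability on each $U^k$. Any transition matrix is entrywise at most $e^\epsilon$ times a positive rational one. So for every source and every $\epsilon>0$,
\begin{equation}\label{eq:dom}
\mu(w)\le C_\epsilon e^{\epsilon|w|}Q(w)\quad\text{for all }w.
\end{equation}

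Fix an integer $\nu\ge1$. Call $w\in U^k$ \emph{thin} if $J(w)\le e^{-\eta k}Q(w)$. Call $v\in U^{\nu k}$ \emph{ambiguous} if $f_v(o)\in f_w(\inte X)$ for some thin $w\in U^k$ whose last letter differs from that of $v$. Let $a_k(f)$ be the $Q$-mass of the ambiguous words. It is a Borel function of $f$.

On a ball $\mathcal O$ from Lemma~\ref{lem:volume}, for $k\ge k_1$,
\[
\int_\Omega a_k(\bar f+p)\,dp\le\sum_{v,w}Q(v)\,Ce^{-\eta k}Q(w)=Ce^{-\eta k}.
\]
By Markov's inequality and the Borel--Cantelli lemma,
\begin{equation}\label{eq:amb}
a_k(f)\le e^{-\eta k/2}\quad\text{for all large }k
\end{equation}
outside a negligible subset of $\mathcal O$. By separability, countably many such balls cover the sparse plants. By Lemma~\ref{lem:sparse}, almost every plant satisfies \eqref{eq:amb} for all $\nu$ and all rational $\eta$. No source has been chosen so far.

Fix such a plant, and take $\nu$ with $\lambda^\nu<b$. Let $G_k$ consist of the histories for which $W_k$ is thin and $W_{\nu k}$ is not ambiguous.

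For property 1, choose $\rho$ so that closed balls of radius $2\rho$ centered in $X_1$ lie in $\inte X$. Let $v$ be the last $\nu k$ commands of $\bu$, and $w$ the last $k$ commands of $\bu'$. The map $f_w$ is open on $\inte X$ and satisfies \eqref{eq:bilip}. So $f_w(\inte X)$ contains the open ball of radius $2\rho b^k$ around $\pi(\bu')$. For large $k$,
\[
\|f_v(o)-\pi(\bu)\|\le C_0\lambda^{\nu k}\diam X\le\rho b^k.
\]
If $\|\pi(\bu)-\pi(\bu')\|<\rho b^k$, then $v$ is ambiguous, a contradiction.

For property 2, \eqref{eq:amb} and \eqref{eq:dom} with $\epsilon=\eta/(4\nu)$ show that $W_{\nu k}$ is ambiguous with probability $O(e^{-\eta k/4})$. It remains to treat thinness. By \eqref{eq:jac}, there are $\epsilon>0$ and a block length $l$, coprime to the period of $(\sigma_t)$, such that
\[
\E\log\frac{J(W_l)}{\mu(W_l)}<-l(\eta+4\epsilon).
\]
Cut a word of length $k$ into blocks of length $l$ and a remainder. Let $\tilde\mu$ be the product of their $\mu$-probabilities, which is a probability on $U^k$.

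Successive $l$-blocks of hidden states form a finite irreducible Markov chain. Empirical means of such a chain concentrate exponentially \cite[Sec.~3.1]{dz}. Since $J$ is submultiplicative, it follows that
\[
J(W_k)\le e^{-(\eta+3\epsilon)k}\tilde\mu(W_k)
\]
except with exponentially small probability. By Markov's inequality, $\tilde\mu(W_k)\le e^{\epsilon k}\mu(W_k)$ except with probability $e^{-\epsilon k}$. For large $k$, these two inequalities and \eqref{eq:dom} imply that $W_k$ is thin.
\end{proof}

\subsection{Encoder and Decoder Design}
Fix $\gamma\in[\lambda,1)$. For $w\in U^d$, define the weighted register
\[
Z(w)=(w_d,\gamma w_{d-1},\dots,\gamma^{d-1}w_1)\in\R^{md}.
\]
The register of the last $d$ commands evolves linearly. Its state matrix is $\gamma$ times the block shift, and its input matrix is $(I,0,\dots,0)^\top$.

Suppose $w\ne w'$ share exactly $i$ final letters. Then
\begin{align*}
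\|f_w(o)-f_{w'}(o)\|&\le C_0\lambda^i\diam X,\\
\|Z(w)-Z(w')\|&\ge\gamma^i\min_{a\ne a'}\|a-a'\|.
\end{align*}
So the map $Z(w)\mapsto f_w(o)$ has a Lipschitz constant independent of $d$. By Kirszbraun's theorem \cite{federer}, it extends to $\psi_d:\R^{md}\to\R^n$ with the same constant. For every history,
\begin{equation}\label{eq:decode}
\|x_0-\psi_d(Z(W_d))\|\le C_0\lambda^d\diam X.
\end{equation}

\begin{theorem}[Source-Independent Models]\label{thm:upper}
For almost every plant, every $\eta>0$ and every $\gamma\in[\lambda,1)$, there are $C,k_0$ and memoryless models $\mathcal M_{d,k}$, for $d\ge1$ and $k\ge\max(d,k_0)$, with the following properties.
\begin{enumerate}
\item $N=m(d+n)$, the pair $(A,B)$ is controllable, $\|A\|\le\gamma$, and $L\le C$.
\item The encoder is smooth and injective, has a Jacobian of full column rank, and is $e^{Ck}$-Lipschitz.
\item For every source with $h+\eta<\chi$, there are $c,C'>0$, independent of $d$ and $k$, such that
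\[
\Pr[\max(s_{\rm fwd},s_{\rm rt})\le C\gamma^d]\ge1-C'e^{-ck}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Take $G_k$ from Proposition~\ref{prop:sep}. For $w\in U^d$, let $Y_w$ be the set of states $\pi(\bu_0)$ for which $W_d=w$ and $\bu_{-i}\in G_k$ for all $0\le i<d$.

Consider two such histories with different words. Apply the proposition just after their latest disagreement, and apply \eqref{eq:bilip} to the common commands that follow. This shows that the sets $Y_w$ are at mutual distance at least $\rho b^{2k}$. Put $\tau=\rho b^{2k}/8$.

Let $\varphi_w$ be the indicator of the $2\tau$-neighborhood of $Y_w$, convolved with a mollifier of radius $\tau$. These functions have disjoint supports and gradients at most $C/\tau$, and $\varphi_w=1$ within distance $\tau$ of $Y_w$. Define
\[
g_0=\sum_{w\in U^d}\varphi_wZ(w),\qquad g(x)=(g_0(x),\gamma^d\iota x),
\]
where $\iota:\R^n\to\R^{mn}$ is a coordinate inclusion. Let $A$ be $\gamma$ times the shift on $d+n$ blocks of size $m$, and let $B=(I,0,\dots,0)^\top$. Let $\psi$ apply $\psi_d$ to the first $d$ blocks. Properties 1 and 2 follow, since $\|Z(w)\|$ is uniformly bounded.

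Except with probability $(d+1)C'e^{-ck}$, all of $\bu_{1-d},\dots,\bu_1$ lie in $G_k$. Then $g_0(x_0)$ and $g_0(x_1)$ are the true registers. The first $d$ blocks of the residual vanish, and the remaining blocks have norm at most $C\gamma^d$. The round-trip bound is \eqref{eq:decode}. Since $d\le k$, the factor $d+1$ is absorbed by changing $c$ and $C'$.
\end{proof}

\subsection{The Capacity Theorem}
\begin{theorem}[Koopman Capacity]\label{thm:capacity}
For almost every plant, the following statements hold for every source and every $\alpha\in(0,1)$.
\begin{enumerate}
\item If $h<\chi$, then $R^\star_{T,\alpha}(0)=0$ for every $T$. Any radius $\varepsilon\in(0,1/2)$ is certified by a memoryless model with $N=O(\log(1/\varepsilon))$ and an encoder Lipschitz constant polynomial in $T/(\alpha\varepsilon)$.
\item If $h>\chi$, there are $T_0$ and $c,C>0$ such that
\[
c\,b^\ell\le R^\star_{T,\alpha}(\ell)\le C\lambda^\ell,\qquad \ell\ge0,\quad T\ge T_0+\ell.
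\]
The least memory that certifies radius $\varepsilon$ at all horizons is $\Theta(\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{enumerate}
The constants may depend on the plant and the source, and those in part 2 also on $\alpha$.
\end{theorem}
\begin{proof}
For part 1, apply Theorem~\ref{thm:upper} with $0<\eta<\chi-h$. Take the least $d$ with $C\gamma^d(1+C/(1-\gamma))\le\varepsilon$. Then take the least $k\ge\max(d,k_0)$ with $C'e^{-ck}\le\alpha/(2T)$. By \eqref{eq:radius}, $R_{T,\alpha}\le\varepsilon$, and $k=O(\log(T/(\alpha\varepsilon)))$.

The lower bound in part 2 follows from Lemma~\ref{lem:sparse} and Theorem~\ref{thm:lower}. For the upper bound, encode the last $\ell$ commands by $Z$ and decode by $\psi_\ell$, using a constant model if $\ell=0$. The forward score is zero, so \eqref{eq:decode} bounds the radius for every $T$.
\end{proof}

Some exceptional set is unavoidable, since affine plants have exact models for every source. For all plants outside the exceptional set, the theorem gives a design rule. Below capacity, a finer encoder can reach any accuracy. Above capacity, enlarging a memoryless encoder leaves a positive floor, which can be lowered by adding memory or removed by bringing the command entropy below $\chi$.

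\subsection{Closed-Loop Guarantees}
A new feedback law changes the command distribution, which can invalidate an earlier calibration. The models of Theorem~\ref{thm:upper} do not depend on that distribution, and deterministic finite-state feedback cannot create entropy. Define
\[
\chi_{\min}=-\lim_{k\to\infty}\tfrac1k\max_{w\in U^k}\log J(w)>0.
\]
The limit exists by submultiplicativity, and every source has $\chi\ge\chi_{\min}$.

Let the reference be generated by a finite irreducible Markov chain $(\sigma_t)$ with entropy rate $h_{\rm ref}$. A \emph{feedback law} is any Borel map $\phi:\R^{md}\times\Sigma\to U$, such as a latent predictive controller with a finite control set. The \emph{nominal loop} applies $u_t=\phi(\zeta_t,\sigma_t)$, where $\zeta_t$ is the linear register of the last $d$ commands. The \emph{true loop} applies $u_t=\phi(g_0(x_t),\sigma_t)$ to the plant.

\begin{corollary}\label{cor:loop}
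Take the models of Theorem~\ref{thm:upper}. Fix $d$ and a reference chain with $h_{\rm ref}+\eta<\chi_{\min}$. There are $c,C'>0$ such that the following holds for every feedback law, every $T$, and every $k\ge\max(d,k_0)$. Start the true loop at time $0$ from the steady state of any stationary nominal loop. With probability at least $1-C'(T+1)e^{-ck}$, the two loops issue the same commands and
\[
\|x_t-\psi_d(\zeta_t)\|\le C_0\lambda^d\diam X,\qquad 0\le t\le T.
\]
\end{corollary}
\begin{proof}
The nominal pair $(\zeta_t,\sigma_t)$ is a finite Markov chain. Each stationary version is a mixture of stationary irreducible chains, and each of these defines a source. For such a source,
\[
H(u_0,\dots,u_{j-1})\le d\log|U|+H(\sigma_0,\dots,\sigma_{j-1}),
\]
so $h\le h_{\rm ref}$. The source depends on $\phi$ only through its values on the finite set $Z(U^d)\times\Sigma$. Only finitely many sources therefore occur, and Proposition~\ref{prop:sep} applies to them with common constants.

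By the construction of $g_0$ and a union bound, $g_0(x_t)=\zeta_t$ for $0\le t\le T$ along the nominal trajectory, with the stated probability. On this event, induction on $t$ shows that the true loop follows that trajectory. Now apply \eqref{eq:decode}.
\end{proof}

On this event, the true tracking error exceeds the error predicted by the linear model by at most $C_0\lambda^d\diam X$. No recalibration is needed when the feedback law changes.

\section{Example: A Damped Mechanical System}
Consider $M\ddot q+D\dot q=F(q,u)$ with constant $M,D\succ0$, sampled with period $\Delta t$. Here $u$ is a waypoint, $F$ includes the proportional action of an inner loop, and $D$ includes its derivative action. Suppose the sampled map satisfies Definition~\ref{def:plant} on some $X$. Liouville's formula gives
\[
\chi=\chi_{\min}=\Delta t\,\tr(M^{-1}D).
\]
The proportional gain and the nonlinear forces do not enter this rate.

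Draw waypoints independently and uniformly from $U$, and hold each for $t_{\rm h}$ seconds, a multiple of $\Delta t$. Then $h=(\Delta t/t_{\rm h})\log|U|$, so the critical holding time is
\[
t_{\rm h}^\star=\frac{\log|U|}{\tr(M^{-1}D)}.
\]
Fix $t_{\rm h}\ne t_{\rm h}^\star$. For almost every sufficiently small $C^1$ perturbation of the sampled plant, memoryless models certify arbitrarily small radii at all horizons exactly when $t_{\rm h}>t_{\rm h}^\star$. With $1000$ waypoints and $\tr(M^{-1}D)=6\,\mathrm{s}^{-1}$, the threshold is about $1.15$~s.

A periodic command sequence, such as waypoints around a circle, has $h=0$ and is always below capacity. Accuracy on such references therefore does not establish that the same accuracy is attainable on more diverse ones.

\section{Conclusion}
For almost every contracting, invertible plant with finitely many commands from a finite-state source, the volume contraction rate is a capacity for memoryless conformal Koopman certificates. Below it, stable and controllable lifts are arbitrarily accurate with high probability. Above it, no latent dimension removes the long-horizon error floor, and logarithmic memory is necessary and sufficient.

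The results do not cover the critical case, continuous command sets, or plants that fail to contract after the inner loop is closed. They also give no finite test of whether a particular plant is exceptional, and the constants are not explicit. Estimating the floor from flight data would make the threshold directly usable in model design.

\end{document}
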